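# Speed and Steering-Rate Limits of Turning Toward a Fall for a Whipple Bicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly a bicycle can be balanced by turning toward a fall. The model is the nonlinear Whipple bicycle with ideal rolling and constant rear-wheel speed, under three sign conditions on its linearized lean equation. Xiong et al. found that the critical speed of proportional steering decreases to a positive limit as the gain grows. We prove that below this limit no strategy that always turns toward the fall with a bounded handlebar rate can stabilize straight motion, whatever its nonlinearity, memory or sensors. The rate hypothesis cannot be dropped. If one further explicit coefficient is positive, arbitrarily small but fast turns toward the fall right the bicycle from every state with a straight handlebar and a lean below 90°, even at standstill. We find the sharp steering intensity for such recoveries from rest with negligible overshoot. The bicycle of Xiong et al. meets all the conditions, and its limiting speed is 0.68 m/s.

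## I. Introduction

A bicycle becomes harder to balance as it slows down. Its usual means of recovery, with or without a rider, is turning toward a fall (TTF), which brings the wheels back under the center of mass [2], [3]. This rule is also a natural starting point for an autonomous bicycle.

Xiong, Li, Yu, Ma, Wang and Liu [1] imposed it on the full Whipple model through the law $\delta=c_1\theta$, $c_1<0$, with the rear wheel turning at a constant rate $\omega$. Here $\theta$ is the lean to the right and $\delta$ is the steer angle to the left. They showed that uniform straight forward motion (USFM) is exponentially stable above a critical rate, which decreases to a limit $\omega_\infty>0$ as $c_1\to-\infty$. They named ultra-low-speed USFM as a goal for better control algorithms.

Their eigenvalue argument leaves open whether $\omega_\infty$ limits one particular law or TTF itself. Linearization cannot decide this. A handlebar can move fast through a small angle, and the lean equation contains terms quadratic in its rate.

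We control these terms through an exact angular momentum equation. The deciding quantity is the *steering intensity*
$$S=|\delta|\,(|\theta|+|\delta|)\,\dot\delta^{\,2}.$$
Under the sign conditions of Sect. III, we obtain three results.

1. If $\omega<\omega_\infty$ and both $|\delta|$ and $S$ stay below fixed positive constants, every TTF strategy lets an arbitrarily small lean grow to a prescribed angle below 90°. Thus the limit in [1] is optimal among all rate-limited TTF strategies.
2. If an explicit coefficient $\gamma$ is positive, any intensity above $G/\gamma$, where $G$ is weight times center-of-mass height, permits recovery at every speed. It works from every lean below 90° and every lean rate, starting with a straight handlebar. The constant is sharp for recoveries from rest with small $|\delta/\theta|$ and small overshoot.
3. For $\omega>0$, a periodic coefficient $c_1(t)$ that keeps the effective lean inertia positive can make USFM exponentially stable exactly when $\omega$ lies outside an explicit band $[\omega_\dagger,\omega_\infty]$.

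Sect. II discusses earlier work, and Sect. III derives the lean equation. The three results are proved in Sect. IV and evaluated for the bicycle of [1] in Sect. V. Sect. VI discusses their scope.

## II. Related work

Low-speed balance has mostly been studied with linear models or particular controllers. Meijaard et al. [2] gave the benchmark linearized equations and derived them from angular momentum balances, a method we apply here without linearizing. Åström et al. [4] discussed the critical speed of proportional steering and the difficulties caused by right half-plane zeros. Schwab et al. [5] found that the linear model loses controllability only at isolated speeds, and Gündeş and Nanjangud [6] designed linear controllers for extremely low speeds. A speed floor must therefore concern a class of strategies, and ours concerns TTF. Xiong et al. [7] developed the linear law of [1] further. On another bicycle, Liu et al. [8] reported simulated minimum speeds of 1.50 m/s for a modified linear law and 1.05 m/s for a learned policy.

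Two ideas come from general control theory. Bressan and Rampazzo [9] used terms quadratic in the rate of a prescribed coordinate for stabilization, as in the Kapitza pendulum, and Bressan et al. [10] extended the framework to nonholonomic systems. Our recovery maneuver uses this mechanism, with the bicycle's quadratic term computed explicitly. Leonov [11] and Moreau and Aeyels [12] studied periodic output feedback. The constructive half of our third result is Leonov's switching argument, applied within the admissible range of gains.

We know of no earlier speed bound covering arbitrary TTF strategies on the nonlinear Whipple model, and no earlier sharp threshold for recovery by rapid steering.

## III. Reduced dynamics about the contact line

### A. Bicycle model and linear coefficients

We use the model of [1], with wheel base $w$, trail $c$, steering-axis tilt $\lambda$ and wheel radii $R_r,R_f$. Both wheels keep ideal rolling contact. The rear wheel turns relative to the frame at a constant rate $\omega\ge0$. Put $u=-\delta$, so that TTF means $\theta u\ge0$.

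In the upright, straight configuration, take axes $x,y,z$ forward, left and up from the rear contact. Let $\int$ denote integration over the mass of the bicycle, and $\int_F$ integration over the front frame and front wheel. Set
$$\xi=(x-w-c)\cos\lambda+z\sin\lambda,\qquad \mu_r=\frac{c\cos\lambda}{w},\qquad \mu_f=\mu_r+\cos\lambda,$$
and
$$\begin{aligned}
M&=\textstyle\int(y^2+z^2),\qquad X=\int xz,\qquad G=g\int z,\qquad \sigma=\sqrt{G/M},\\
a&=\textstyle\mu_rX+\int_F(z\xi+y^2\sin\lambda),\qquad d=g\left(\mu_r\int x+\int_F\xi\right),\\
e&=\textstyle\mu_r\int(x^2+y^2)+\int_F(x\xi+y^2\cos\lambda),\\
b&=R_r\left(\frac{X\cos\lambda}{w}+\frac{\mu_rG}{g}+\frac{\mu_rI_{r,yy}}{R_r}+\frac{\mu_fI_{f,yy}}{R_f}\right),\\
k&=\frac{R_r^2\cos\lambda}{w}\left(\frac Gg+\frac{I_{r,yy}}{R_r}+\frac{I_{f,yy}}{R_f}\right)>0.
\end{aligned}\tag{1}$$
The linearized lean equation [1], [2] is
$$M\ddot\theta-G\theta+a\ddot u+b\omega\dot u+(k\omega^2-d)u=0.\tag{2}$$
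**Throughout, we assume $a,b,d>0$.** Define
$$N(s)=as^2+b\omega s+k\omega^2-d,\qquad \omega_\infty=\sqrt{d/k}.$$
The law $\delta=c_1\theta$ has characteristic polynomial $Ms^2-G-c_1N(s)$. For $c_1<0$, it is exponentially stable exactly when $k\omega^2>d+G/|c_1|$. Every $\omega>\omega_\infty$ is therefore attainable.

For $\omega\le\omega_\infty$, let $s_0$ be the nonnegative root of $N$. Let $\omega_\dagger$ be the least $\omega\ge0$ for which $N(\sigma)\ge0$. Then $\omega_\dagger<\omega_\infty$, and $0<s_0<\sigma$ whenever $\omega_\dagger<\omega<\omega_\infty$.

### B. Exact lean equation

Let $P,Q$ be the rear and front contact points, and let $W=|Q-P|$. Put $\boldsymbol\ell=(Q-P)/W$ and $\boldsymbol n=\boldsymbol e_z\times\boldsymbol\ell$, where $\boldsymbol e_z$ points upward. Write $\boldsymbol L$ for the total linear momentum and $\boldsymbol H_P,\boldsymbol H_Q$ for the angular momenta about the contacts. Define
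$$p=\boldsymbol\ell\cdot\boldsymbol H_P .$$

A rigid rotation of the whole bicycle about $PQ$ satisfies the rolling constraints and moves neither motor. It is therefore the virtual motion associated with $\dot\theta$, up to a factor. So the first Gibbs–Appell equation of [1] is the balance of moments about $PQ$, to which only the gravity moment $T$ contributes.

The derivative $\dot{\boldsymbol H}_P$ equals the external moment minus $\dot P\times\boldsymbol L$. Also,
$$\dot{\boldsymbol\ell}=\frac{(\dot Q-\dot P)\cdot\boldsymbol n}{W}\,\boldsymbol n,\qquad \boldsymbol n\cdot\boldsymbol H_Q=\boldsymbol n\cdot\boldsymbol H_P+W\boldsymbol e_z\cdot\boldsymbol L .$$
Each contact moves along the heading of its wheel. Denote its signed speed by $v_i$ and the angle from $\boldsymbol\ell$ to that heading by $\chi_i$, for $i=r,f$. Differentiating $p$ gives the exact equation
$$\dot p=T+\frac{v_f\sin\chi_f\;\boldsymbol n\cdot\boldsymbol H_P-v_r\sin\chi_r\;\boldsymbol n\cdot\boldsymbol H_Q}{W}.\tag{3}$$
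Moreover,
$$p=A_1\dot\theta+A_2\dot u+A_3\omega,\tag{4}$$
where the $A_j$ depend on $(\theta,u)$. The contact and rolling constraints are nonsingular at $u=0$, $|\theta|<\pi/2$, so all coefficients are smooth near that segment.

Equations (3) and (4) contain no $\ddot u$. We take $(\theta,u,p)$ as the state and admit any locally Lipschitz steering history. Bounds involving $\dot u$ hold almost everywhere.

### C. The term quadratic in the steering rate

Consider an instant with $\delta=0$ and $\omega=0$, at any lean. Let $\boldsymbol\zeta$ be the upward unit vector in the bicycle's plane perpendicular to $\boldsymbol\ell$, and let $\boldsymbol j=\boldsymbol\zeta\times\boldsymbol\ell$.

The material points at both contacts are at rest. Hence the rear assembly has angular velocity $\dot\theta\boldsymbol\ell+\mu_r\dot\delta\boldsymbol\zeta$. The front assembly has this angular velocity plus $\dot\delta(\cos\lambda\,\boldsymbol\zeta-\sin\lambda\,\boldsymbol\ell)$. Integration over the mass gives
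$$\boldsymbol H_P=(M\dot\theta-a\dot\delta)\boldsymbol\ell+(e\dot\delta-X\dot\theta)\boldsymbol\zeta,\qquad \boldsymbol L=g^{-1}(d\,\dot\delta-G\dot\theta)\boldsymbol j.\tag{5}$$

The heading of wheel $i$ turns at the rate $\mu_i\dot\delta/\cos\theta$. Its angular velocity along $\boldsymbol j$ is zero, and this component equals $v_i/R_i$ plus $\sin\theta$ times the heading rate. Both contacts move along $\boldsymbol\ell$, so $\dot{\boldsymbol\ell}=0$. Consequently,
$$v_i=-R_i\mu_i\dot\delta\tan\theta,\qquad \frac{\partial\chi_i}{\partial\delta}=\frac{\mu_i}{\cos\theta}.\tag{6}$$

To isolate the coefficient of $\dot\delta^2$ in (3), set $p=0$, that is, $\dot\theta=a\dot\delta/M$. Then $\boldsymbol H_P=h_P\dot\delta\boldsymbol\zeta$ and $\boldsymbol H_Q=h_Q\dot\delta\boldsymbol\zeta$, where
$$h_P=e-aX/M,\qquad h_Q=h_P-w(d-a\sigma^2)/g.$$
Since $\boldsymbol n\cdot\boldsymbol\zeta=-\sin\theta$, the quadratic term of (3) is $-\gamma u\dot u^2\tan^2\theta$ to first order in $u$, with
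$$\gamma=\frac{R_f\mu_f^2h_P-R_r\mu_r^2h_Q}{w}.\tag{7}$$
Physically, steering a leaning bicycle moves the contacts around the rims. The contact line swivels and picks up a component of the angular momentum along $\boldsymbol\zeta$.

### D. Estimates at finite lean

Fix $\omega$, an angle $\Theta<\pi/2$ and a bound $K$. We work where $|\theta|\le\Theta$, $|p|\le K$ and $|u|$ is small. Put $r=|\theta|+|u|$, so that $S=|u|r\dot u^2$. Implied constants may depend on the bicycle, $\omega$, $\Theta$ and $K$, but never on $\dot u$.

Call a function even or odd according to its behavior under $(\theta,u)\mapsto(-\theta,-u)$. By lateral symmetry, $A_1,A_2$ are even and $A_3,T,\chi_i$ are odd. At $u=0$, forward rolling has angular momentum along $\boldsymbol j$ only. Together with (5), this gives
$$A_1=M,\quad A_2=a,\quad A_3=0,\quad T=G\sin\theta,\quad \chi_i=0\qquad\text{at }u=0.\tag{8}$$
Thus $A_3$, $T-G\sin\theta$ and $\sin\chi_i$ are each $u$ times a smooth even function.

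The quantities $v_r,v_f,\boldsymbol n\cdot\boldsymbol H_P,\boldsymbol n\cdot\boldsymbol H_Q$ are unchanged by reflection. After $\dot\theta$ is eliminated through (4), each has the form
$$(\text{even})\,\omega+(\text{odd})\,p+(\text{odd})\,\dot u .$$
Smooth odd functions are $O(r)$. Hence (3) becomes
$$\dot p=G\sin\theta+u\,(F_0+F_1\dot u+F_2\dot u^2),$$
where $F_0=\text{const}+O(r)$, $F_1=O(r)$, and $F_2(\theta,u)$ vanishes at the origin together with its gradient.

Comparison with (2) shows that the constant is $d-k\omega^2$ and that $A_3=u(b+O(r^2))$. Sect. III-C gives $F_2(\theta,0)=-\gamma\tan^2\theta$, and $\partial_uF_2=O(r)$. Therefore
$$\dot p=G\sin\theta+(d-k\omega^2)u-\gamma u\dot u^2\tan^2\theta+O(\mathcal E),\tag{9}$$
where
$$\mathcal E=|u|r+\sqrt{|u|rS}+|u|S .$$

Next we remove $\dot u$ from (4). Follow the curve $A_1\,\mathrm d\theta+A_2\,\mathrm du=0$ from $(\theta,u)$ to $u=0$, and call the resulting lean $\alpha(\theta,u)$. This function is smooth and odd, and (8) gives
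$$\alpha=\theta+(a/M)u+O(u^2).\tag{10}$$
By construction, $M\,\mathrm d\alpha=\Lambda(A_1\,\mathrm d\theta+A_2\,\mathrm du)$, where $\Lambda$ is positive, even, and equal to $1$ at $u=0$. Hence $\Lambda=1+O(|u|r)$ and
$$M\dot\alpha=\Lambda(p-A_3\omega)=p-b\omega u+O(|u|r).\tag{11}$$

For $0\le s\le\sigma$, define
$$V_s=p+2Ms\sin(\alpha/2).$$
Using (9), (11) and $\sin\alpha=\sin\theta+(a/M)u+O(|u|r)$, we obtain
$$\dot V_s-s\cos(\alpha/2)V_s=(G-Ms^2)\sin\theta-N(s)u-\gamma u\dot u^2\tan^2\theta+O(\mathcal E).\tag{12}$$

## IV. Steering laws and limits of stability

A motion *turns toward the fall* if $\theta u\ge0$ at all times. It is *centered* if $u=0$ whenever $\theta=0$. The second class includes every law $\delta=f(t,\theta)$ with $f(t,0)=0$, including laws that steer away from the fall. Neither definition restricts how the steering is generated.

### A. Lower bound on the speed

Fix $\omega<\omega_\infty$ and $\Theta\in(0,\pi/2)$. Call an initial state a *release* if
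$$0<\theta<\Theta,\qquad \alpha>0,\qquad 0\le p\le\sqrt{MG}.$$
For example, a rightward lean with a straight handlebar and zero lean rate is a release, with $\alpha=\theta$.

Consider a motion from a release that satisfies $|\theta|\le\Theta$, $|u|\le\delta_0$ and $S\le J_0$ on $[0,t_*]$. Suppose that it turns toward the fall, or that it is centered and $\omega>\omega_\dagger$. We bound $t_*$ in three steps, choosing $\delta_0,J_0$ small independently of the motion. In particular, we arrange that $|\alpha|<\pi/2$.

*Step 1: the momentum is bounded.* Take $K=8\sqrt{MG}$. While $|p|\le K$, (9) and (11) give $|\dot p|\le2G$ and $|M\dot\alpha-p|\le K/4$ for small $\delta_0,J_0$.

Suppose that $|p|$ reaches $K$ for the first time. Since $|p(0)|\le K/2$, there is a preceding interval of length $K/(4G)$ on which $|p|\ge K/2$. There $\dot\alpha$ has constant sign and $|\dot\alpha|\ge K/(4M)$. So $\alpha$ changes by at least $K^2/(16MG)=4>\pi$, which is impossible. Thus $|p|<K$ on $[0,t_*]$.

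*Step 2: a growth inequality.* We choose $s\in(0,\sigma)$ and $\kappa>0$ such that
$$(G-Ms^2)\sin\theta-N(s)u\ge\kappa r\tag{13}$$
whenever the motion has $\theta\ge0$ and $\alpha\ge0$.

In the TTF case these two inequalities force $u\ge0$. Any $s\in(0,\min\{s_0,\sigma\})$ then works, because $G-Ms^2>0$ and $N(s)<0$.

In the centered case $s_0<\sigma$, and the same argument covers $u\ge0$ for any $s\in(0,s_0)$. If $u<0$, then $\alpha\ge0$ and (10) give $|u|\le2M\theta/a$. The left side of (13) is then at least
$$\left[\frac2\pi(G-Ms_0^2)-\frac{2M}{a}|N(s)|\right]\theta .$$
The bracket is positive for $s$ close to $s_0$, and $r\le(1+2M/a)\theta$. This proves (13).

The last two terms of (12) are $O\big(r(\delta_0+\sqrt{J_0}+J_0)\big)$. After decreasing $\delta_0,J_0$, we have
$$\dot V_s\ge s\cos(\alpha/2)V_s\qquad\text{when }\theta\ge0,\ \alpha\ge0.\tag{14}$$

*Step 3: the bicycle cannot change sides.* Let $t_1$ be the supremum of the times $t\le t_*$ such that $\theta\ge0$ and $\alpha>0$ on $[0,t]$. By (14),
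$$V_s(t)\ge2Ms\sin(\alpha(0)/2)\exp(st/\sqrt2)>0\qquad(0\le t\le t_1).\tag{15}$$

Suppose that $\alpha(t_1)=0$. Then (10) gives $u\le0$ and $r=O(\delta_0)$ at that instant, so $A_3\le0$. Also $p=V_s>0$. The exact equality in (11) gives $\dot\alpha(t_1)>0$, although $\alpha$ has just reached zero from above. Hence $\alpha(t_1)>0$.

If $t_1<t_*$, it follows that $\theta(t_1)=0$ and $u(t_1)>0$. Moreover, $\theta$ is negative at times arbitrarily close to $t_1$, while $u$ is still positive. The first fact violates centering and the second violates TTF. So $t_1=t_*$.

Comparing (15) with $V_s\le K+2Ms$ bounds $t_*$ and proves our first result.

**Theorem 1.** *Let $a,b,d>0$, $0\le\omega<\omega_\infty$ and $0<\Theta<\pi/2$. There are $\delta_0,J_0,C>0$ such that every TTF motion from a release with $|\delta|\le\delta_0$ and $S\le J_0$ reaches the lean $\Theta$ within time $C(1+|\log\alpha(0)|)$. If $\omega>\omega_\dagger$, the same holds for every centered motion.*

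Now suppose that the handlebar has any finite rate limit $|\dot\delta|\le\rho$. We may assume $r\le2$, so $S\le2\rho^2|\delta|$. However small the initial lean, a TTF motion must either reach $\Theta$ or steer beyond the fixed angle $\min\{\delta_0,J_0/(2\rho^2)\}$.

**Corollary.** *If $a,b,d>0$, no TTF strategy with a finite rate limit makes USFM Lyapunov stable at any $\omega<\omega_\infty$.*

Above $\omega_\infty$, the law of [1] succeeds and respects any given rate limit near USFM. The bound is therefore sharp.

### B. Global recovery by rapid steering

Assume $\gamma>0$, and fix $\omega\ge0$, $J>G/\gamma$ and $\eta>0$. Start from any state with $u=0$ and $|\theta|<\pi/2$.

With a straight handlebar, (3), (4) and (8) reduce exactly to the pendulum $M\ddot\theta=G\sin\theta$. The function $E=V_\sigma$ then satisfies $\dot E=\sigma\cos(\theta/2)E$. On $E=0$ we have $\dot\theta=-2\sigma\sin(\theta/2)$, so the bicycle rises monotonically and exponentially to upright. It suffices to reach $E=0$ with $u=0$.

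If $E=0$ initially, we are done. Otherwise, by symmetry, assume $E>0$. If $\theta\le0$, keep the handlebar straight. Then $M\dot\theta\ge E\ge E(0)$ until $\theta$ becomes positive. We may therefore assume that $\theta>0$ and $E>0$.

From this state, consider the comparison system
$$M\dot\alpha=p,\qquad \dot p=-f(\alpha),\qquad f(\alpha)=\gamma J\,\frac{\tan^2\alpha}{\alpha}-G\sin\alpha .\tag{16}$$
On $(0,\pi/2)$ we have $f(\alpha)\ge(\gamma J-G)\alpha$, and the integral of $f$ diverges at $\pi/2$. The quantity $p^2/(2M)+\int_0^\alpha f$ is conserved. So the solution stays away from $\pi/2$ and reaches $\alpha=0$ in finite time with $p<0$.

There is thus a time $\tau_*$ with $\alpha>0$ on $[0,\tau_*]$ and $E(\tau_*)<0$. Fix a compact neighborhood of this arc within $0<\alpha<\pi/2$, and apply Sect. III-D with $\Theta,K$ large enough to contain it.

For small $\varepsilon>0$ and $\tau\in[0,\tau_*]$, steer as follows.

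1. Raise $u$ from $0$ to $\varepsilon$ at unit rate.
2. For a time $\tau$, move $u$ back and forth between $\varepsilon$ and $\varepsilon/2$ at the rate $|\dot u|=\sqrt{J/(ur)}$.
3. Return $u$ to $0$ at unit rate.

In phases 1 and 3 we have $S=O(\varepsilon)\le J$, and $(\alpha,p)$ changes by $O(\varepsilon)$.

In phase 2 we have $S=J$. Within the chosen neighborhood,
$$\theta=\alpha+O(\varepsilon),\qquad u\dot u^2=J/\alpha+O(\varepsilon),\qquad \mathcal E=O(\sqrt\varepsilon).$$
Thus (9) and (11) agree with (16) up to $O(\sqrt\varepsilon)$, for either sign of $\dot u$. By Gronwall's inequality, the motion stays within $O(\sqrt\varepsilon)$ of the comparison arc, and hence inside the neighborhood. For fixed $\varepsilon$ the steering rate is bounded, so there are finitely many reversals.

The value of $E$ after phase 3 is continuous in $\tau$. For small $\varepsilon$, it is positive at $\tau=0$ and negative at $\tau=\tau_*$. Some $\tau$ therefore gives $E=0$.

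During the maneuver $\theta$ is bounded away from zero, so $0\le u\le\eta\theta$ for small $\varepsilon$. If the bicycle starts at lean $\theta_0>0$ with $p=0$, the comparison arc has $\alpha\le\theta_0$. Then $\theta\le(1+\eta)\theta_0$ for small $\varepsilon$.

For the converse, let $J<G/\gamma$ and choose $s>0$ with $G-Ms^2-\gamma J>0$. Consider a TTF motion from a release with $S\le J$, $|u|\le\eta|\theta|$ and $|\theta|\le2\eta$. When $\theta>0$, we have $u\dot u^2\le J/\theta$ and $\mathcal E=O(\sqrt\eta\,\theta)$. The right side of (12) is then at least
$$\big(G-Ms^2-\gamma J-O(\sqrt\eta)\big)\theta ,$$
so (14) holds for small $\eta$. Step 1 applies because $\dot p$ and $M\dot\alpha-p$ are $O(\eta)$. Step 3 applies unchanged. The motion therefore cannot satisfy these bounds forever.

**Theorem 2.** *Let $a,b,d,\gamma>0$ and $\omega\ge0$.*

*(i) Let $J>G/\gamma$ and $\eta>0$. From every state with $\delta=0$ and $|\theta|<\pi/2$, there is a TTF motion with $|\delta|\le\eta|\theta|$ and $S\le J$ that converges exponentially to upright. Its steering is Lipschitz and vanishes after a finite time. If $p(0)=0$, it can be chosen with $|\theta|\le(1+\eta)|\theta(0)|$ throughout.*

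*(ii) Let $0<J<G/\gamma$. For every sufficiently small $\eta$, each TTF motion with $|\delta|\le\eta|\theta|$ and $S\le J$ that starts from $\delta=p=0$, $0<\theta<\eta$ eventually has $\theta>2\eta$. Hence the constant $G/\gamma$ in (i) cannot be lowered.*

The reversals in our maneuver involve impulsive steering torques, but these can be avoided. Use a slightly smaller $J$ and mollify the family of steering histories. Their derivatives stay bounded and converge in $L^2$, uniformly in $\tau$, so the bounds and the sign change of $E$ persist.

Part (i) also covers the speed at which $N(\sigma)=0$. There the linearization of (12) is $\dot V_\sigma=\sigma V_\sigma$, so in the linear model no steering at all can affect the falling mode.

### C. Periodic steer coefficient

We now show that the restriction $\omega>\omega_\dagger$ for centered motions in Theorem 1 is needed. Let $\omega>0$ and $\delta=c_1(t)\theta$, where $c_1$ is smooth and periodic. As in [1], we require the effective inertia $M-ac_1$ to be positive.

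Put
$$Y=(M-ac_1)\theta,\qquad \nu=\frac{-c_1}{M-ac_1},\qquad q=a\sigma^2+k\omega^2-d .$$
Admissible values of $c_1$ correspond smoothly and bijectively to $\nu<1/a$. The linearized closed loop is
$$\dot Y=p-b\omega\nu Y,\qquad \dot p=(\sigma^2-q\nu)Y.\tag{17}$$
Local exponential stability of USFM is equivalent to exponential stability of (17).

First let $\omega_\dagger\le\omega\le\omega_\infty$, so that $0\le s_0\le\sigma$. The function $V=p+s_0Y$ satisfies
$$\dot V=s_0V+(G-Ms_0^2)\theta,$$
and $\theta$ has the sign of $Y$. Start with $Y,p>0$. Then $V$ is nondecreasing while $Y\ge0$. But $Y$ cannot reach zero, since $\dot Y=V>0$ there. This solution does not decay.

Next let $0<\omega<\omega_\dagger$. Then $N(\sigma)<0$, that is, $q<-b\omega\sigma$. For constant $\nu$, the characteristic polynomial of (17) is
$$s^2+b\omega\nu s+q\nu-\sigma^2 .$$
Any $\nu_1\in(0,1/a)$ gives a saddle with eigenvalues $s_-<0<s_+$ and $s_++s_-<0$. The value $\nu_2=2q/(b\omega)^2<0$ gives the discriminant $4\sigma^2-4q^2/(b\omega)^2<0$. Its flow therefore carries any line through the origin onto any other.

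Following Leonov [11], apply $\nu_1$ for a time $t$. Then apply $\nu_2$ for a fixed time that carries the saddle's unstable line onto its stable line. In the saddle's eigenbasis, the period map is
$$\begin{pmatrix}0&B_{12}\\B_{21}&B_{22}\end{pmatrix}\begin{pmatrix}\exp(s_+t)&0\\0&\exp(s_-t)\end{pmatrix}.$$
Its trace and determinant tend to zero as $t\to\infty$. For large $t$, both multipliers lie inside the unit circle. This persists for a smooth periodic $\nu\in[\nu_2,\nu_1]$ that is close enough in $L^1$.

Constant coefficients cover $\omega>\omega_\infty$, which completes the classification.

**Theorem 3.** *Let $a,b,d>0$ and $\omega>0$. A smooth periodic coefficient with $M-ac_1(t)>0$ can make USFM locally exponentially stable if and only if $\omega\notin[\omega_\dagger,\omega_\infty]$.*

The excluded branch $M-ac_1<0$ satisfies the Hurwitz criterion at some speeds inside the band, but it tolerates no servo lag. With a first-order lag $\tau>0$, the characteristic polynomial is $(1+\tau s)(Ms^2-G)-c_1N(s)$. For $\omega_\dagger<\omega<\omega_\infty$ this is negative at $s_0$, so it has a positive root.

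## V. Numerical example

We evaluate (1) and (7) from Table I of [1], in SI units, taking the inertia data in axes parallel to the reference axes. This gives
$$M=3.5034,\qquad G=73.180,\qquad d=3.8227,\qquad k=0.56308 .$$
Hence $\omega_\infty=2.606$ rad/s, a forward speed of 0.68 m/s. As a check, $c_1=-4$ gives the critical rate 6.267 rad/s, against 6.26 rad/s reported in [1].

The other constants depend on the sign convention for the tabulated products of inertia, so we list both cases.

| Central product $\int xz$ of each frame | $X$ | $a$ | $b$ | $e$ | $\gamma$ | $G/\gamma$ | $\omega_\dagger$ |
|---|---|---|---|---|---|---|---|
| $-I_{xz}$ | 3.7735 | 0.1818 | 1.190 | 0.2846 | 0.0263 | $2.78\times10^3$ | 0.0045 |
| $+I_{xz}$ | 3.9851 | 0.1612 | 1.248 | 0.2792 | 0.0284 | $2.58\times10^3$ | 0.079 |

In both cases $a,b,d,\gamma>0$, so all three theorems apply.

Neither way around the floor is practical for this bicycle. The slow window of Theorem 3 ends at about 2 cm/s or less. At $\theta=0.1$ and $|\delta|=0.01$, the intensity $G/\gamma$ corresponds to a steering rate above 1500 rad/s, whereas the motor in [1] reaches 1.05 rad/s.

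## VI. Conclusion and discussion

For a Whipple bicycle with $a,b,d>0$ and constant wheel speed, the proportional law of [1] already attains the infimum of the speeds at which rate-limited TTF can stabilize USFM. The proof also shows what a slower controller must do. Between $\omega_\dagger$ and $\omega_\infty$, a recovery from a rightward release with small steer angle and intensity must at some time lean the frame to the left while the handlebar still points to the right.

When $\gamma>0$, removing the rate limit removes the floor. This is a statement about ideal rolling, and we have not checked that real tires could supply the contact forces.

The constants $\delta_0,J_0$ in Theorem 1 have not been evaluated. The theorem does not exclude circular motions at larger steer angles, such as those found in [1]. The single speed $\omega=\omega_\infty$ remains open for general TTF strategies.

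## References

[1] J. Xiong, B. Li, R. Yu, D. Ma, W. Wang, and C. Liu, "Reduced dynamics and control for an autonomous bicycle," arXiv:2103.16051, 2021.

[2] J. P. Meijaard, J. M. Papadopoulos, A. Ruina, and A. L. Schwab, "Linearized dynamics equations for the balance and steer of a bicycle: a benchmark and review," *Proc. R. Soc. A*, vol. 463, 2007.

[3] J. D. G. Kooijman, J. P. Meijaard, J. M. Papadopoulos, A. Ruina, and A. L. Schwab, "A bicycle can be self-stable without gyroscopic or caster effects," *Science*, vol. 332, 2011.

[4] K. J. Åström, R. E. Klein, and A. Lennartsson, "Bicycle dynamics and control," *IEEE Control Syst. Mag.*, vol. 25, no. 4, 2005.

[5] A. L. Schwab, J. P. Meijaard, and J. D. G. Kooijman, "Lateral dynamics of a bicycle with a passive rider model: stability and controllability," *Veh. Syst. Dyn.*, vol. 50, 2012.

[6] A. N. Gündeş and A. Nanjangud, "Low-order simultaneous stabilization of linear bicycle models at different forward speeds," *Proc. American Control Conf.*, 2013.

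[7] J. Xiong, R. Yu, and C. Liu, "Steering control and stability analysis for an autonomous bicycle," Parts I and II, *Nonlinear Dyn.*, 2023–2024.

[8] G. Liu, T. Wang, Z. Wu, J. Wu, S. Li, and X. Zhu, "CycleRL: Sim-to-real deep reinforcement learning for robust autonomous bicycle control," arXiv:2603.15013, 2026.

[9] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," arXiv:0804.0398, 2008.

[10] A. Bressan, K. Han, and F. Rampazzo, "On the control of non holonomic systems by active constraints," arXiv:1208.4335, 2012.

[11] G. A. Leonov, "The Brockett problem in the theory of stability of linear differential equations," *St. Petersburg Math. J.*, vol. 13, 2002.

[12] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, no. 5, 2004.
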